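# Non-Exchangeable Twins of Reinforced Urn Processes.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the transition counts of a reinforced urn process based on Pitman sequences reveal if its urns are exchangeable. Their one-time laws do not. For every $\theta>0$ and $r\ge1$ we construct a non-exchangeable Pitman urn which, on every system of islands and at every time, gives the transition counts and the next $r$ positions the same joint law as the Blackwell-MacQueen urn with parameter $\theta$. Yet the two processes are mutually singular whenever they are class-recurrent. We also measure what is lost. For an Ewens-Pitman urn, the laws of the counts and the next $r$ draws determine, among all Pitman urns, the law of the first $k$ frequencies in order of appearance if $k(k-1)/2\le r$, and do not if $k\ge4\sqrt r+9$. In particular, an infinite partially exchangeable partition can obey the Ewens sampling formula for every sample size without being exchangeable.

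*Key words:* Reinforced processes, partial exchangeability, transition counts, order of appearance, Ewens sampling formula

## 1 Introduction.

Transition counts are the basic statistic of a reinforced random walk. They are sufficient for the Reinforced Urn Processes (RUP) of Muliere *et al.* (2000) and, more generally, for every Markov-exchangeable process (Diaconis and Freedman (1980), Fortini *et al.* (2002)). Spanò and Muliere introduced a wider model, the P-RUP, in which a particle migrates between exact locations grouped into islands. Each island chooses the destinations from an urn of Pitman's (1995, 1996) type. Such an urn may remember the order in which the destinations were discovered, and then it is not exchangeable.

Suppose that an observer arrives at time $t$. She is told how many migrations have led from each island to each location, but not in which order, and she then watches the next $r$ migrations. We call her data a *record with window $r$*. If she knows the law of the record for every $t$, can she tell whether the urns are exchangeable? The answer is no, and the amount that she can learn grows like $\sqrt r$.

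(i) For every $\theta>0$ and $r\ge1$ there is a non-exchangeable Pitman urn whose P-RUP has, on any system of islands, records with the same laws as under the Blackwell-MacQueen urn. If the process is class-recurrent, the two laws of the trajectory are mutually singular. If moreover the first migration can reach at least two islands, the sequence of visited islands is not a mixture of Markov chains (Corollary 12).

(ii) For a single Ewens-Pitman urn, with $0\le\alpha<1$ and $\theta>-\alpha$, let $k(r)$ be the number of initial frequencies, in order of appearance, whose joint law is determined by the records with window $r$. Then $\lfloor\sqrt{2r}\rfloor\le k(r)<4\sqrt r+9$ (Corollary 9).

(iii) Any window that grows to infinity, however slowly, determines every urn whose species all have positive frequencies (Corollary 9).

For one fixed sample size it is easy to disturb the order of appearance and keep the law of the counts. The difficulty is to do so for all sizes with one Pitman urn, and the closest earlier results point to rigidity. Nacu (2006) proved that a partially exchangeable partition is determined by the law of the times at which new blocks appear. Pitman and Yakubovich (2017) proved that a stationary partially exchangeable partition of $\mathbb N$ is exchangeable. Gnedin (2026) found exceptions to the latter for finite partitions. Björnberg *et al.* (2020) studied the recovery of unordered frequencies from random colourings. Our examples are similar in spirit to the weak Brownian motions of Föllmer *et al.* (2000), but they have to stay within Pitman's class. We know of no earlier result on recovering the order of appearance from unordered counts.

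Section 2 recalls Pitman sequences and defines twins. Section 3 passes from urns to P-RUPs. Twins are constructed in section 4, and section 5 shows what they must have in common. Section 6 treats the Blackwell-MacQueen urn, and section 7 lists some open points.

## 2 Pitman sequences and their records.

For a vector $m$ we write $|m|$ for the sum of its coordinates, and $m_\pi=(m_{\pi(1)},\dots,m_{\pi(k)})$ for $\pi$ in the symmetric group $\mathfrak S_k$. The rising factorial is denoted by $(x)_a$.

Let $\nu$ be a diffuse probability measure on a Polish space $S$. By Pitman (1995, 1996), a Pitman sequence $V=(V_1,V_2,\dots)$ with base measure $\nu$ can be described as follows. There are random $P_j\ge0$ with $\sum_jP_j\le1$. Put $R_j=1-P_1-\dots-P_j$ and $R_0=1$. Given $P=(P_j)$, when $k$ species have appeared, the next draw is of the $j$-th species with probability $P_j$ ($j\le k$), and of a new species with probability $R_k$. The species carry iid($\nu$) labels $Y_1,Y_2,\dots$, independent of everything else, and $V_n$ is the label of the $n$-th draw.

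The $P_j$ are the a.s. limit frequencies in order of appearance. We call their law $\mu$ the *rule*. A given partition of $\{1,\dots,n\}$, with block sizes $n_1,\dots,n_k$ in order of appearance, has probability

$$p(n_1,\dots,n_k)=\mathbb E\prod_{j=1}^kP_j^{\,n_j-1}R_{j-1}.\tag{1}$$

Replacing $\mu$ by $h\mu$, for a density $h$, multiplies the joint law of $(P,Y,V)$ by $h(P)$. A rule is *proper* if, a.s., $P_j>0$ whenever $R_{j-1}>0$.

For $0\le\alpha<1$ and $\theta>-\alpha$, the *Ewens-Pitman rule* $\mu_{\alpha,\theta}$ has $P_j=W_jR_{j-1}$, with independent $W_j\sim\mathrm{Beta}(1-\alpha,\theta+j\alpha)$. It is proper and exchangeable. Given $V_1,\dots,V_n$, with counts $n_1,\dots,n_k$ in order of appearance,

$$(P_1,\dots,P_k,R_k)\sim\mathrm{Dirichlet}(n_1-\alpha,\dots,n_k-\alpha,\theta+k\alpha).\tag{2}$$

The Blackwell-MacQueen (1973) rule is $\mu_\theta=\mu_{0,\theta}$.

**Definition 1** *The census of $V$ at time $t\ge0$ is $\sum_{s\le t}\delta_{V_s}$. The record with window $r\ge0$ is*

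$$\mathrm{Rec}_{t,r}(V)=\Big(\sum_{s\le t}\delta_{V_s};\ V_{t+1},\dots,V_{t+r}\Big).$$

*Two rules are $r$-twins if $\mathrm{Rec}_{t,r}(V)$ has the same law under both, for every $t\ge0$.*

Since the labels are iid, this notion does not depend on $\nu$. The $0$-twins of $\mu_\theta$ are the rules that obey the Ewens sampling formula for every sample size.

Under an exchangeable rule, the first $t$ draws are uniformly arranged given the record. Hence two distinct exchangeable rules are never twins. In a uniform arrangement of $m_j\ge1$ copies of the letter $j$, for $j\le k$, the letters first appear in the order $\pi$ with probability $m_1\cdots m_kf_\pi(m)$, where

$$f_\pi(m)=\prod_{i=1}^k\frac1{m_{\pi(i)}+\dots+m_{\pi(k)}}.\tag{3}$$

This is the size-biased, or Plackett-Luce, order.

## 3 From twin urns to twin processes.

Let $(A_i)_{i\ge0}$ be a countable Borel partition of $S$ into islands, and let $\iota(x)$ be the index of the island containing $x$. We describe the P-RUP of Spanò and Muliere through its successor states.

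**Definition 2** *Let $V^i$, $i\ge0$, be independent Pitman sequences with rules $\mu^i$ and diffuse base measures $\nu^i$. The P-RUP $X$ starts from $x_0\in A_0$ and, after its $n$-th visit to $A_i$, moves to $V^i_n$. Its record is*

$$\mathrm{Rec}_{t,r}(X)=\Big(\sum_{s=1}^t\delta_{(\iota(X_{s-1}),X_s)};\ X_{t+1},\dots,X_{t+r}\Big).$$

*It is class-recurrent if, a.s., every visited island is visited infinitely often.*

The number of draws taken from one urn by time $t$ is random, and depends on the order of the draws in all the urns. The next proposition shows that a window of length one is enough to deal with this. It rests on the last-exit description of Eulerian paths (van Aardenne-Ehrenfest and de Bruijn (1951)), which Zaman (1984) used for Markov exchangeability.

**Proposition 3** *Let $r\ge1$. Consider two P-RUPs with the same islands, starting point and base measures, whose rules at each island are $r$-twins. Then $\mathrm{Rec}_{t,r}(X)$ has the same law for both, for every $t$.*

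**Proof.** Fix an island $z$ and nonnegative integers $(t_i)$ with sum $t$. Let $H$ be the event that $X_t\in A_z$ and that the first $t$ steps use exactly $t_i$ draws from each $V^i$. Draw an arrow from $i$ to $\iota(V^i_s)$ for each $s\le t_i$, and call the one with $s=t_i$ the last arrow of $i$. We claim that $H$ occurs if and only if:

(a) at each $i$, the out-degree minus the in-degree equals $I(i=0)-I(i=z)$;

(b) the last arrows of the islands $i\ne z$ contain no directed cycle (loops count as cycles).

On $H$, (a) is clear. Also, the last departure from $i\neq z$ leads either to $z$ or to an island whose last departure is later. This gives (b).

Conversely, assume (a) and (b). Run the particle until it stands on an island whose outgoing arrows have all been used. By (a), this island is $z$. The unused arrows then have equal in- and out-degrees at every island, and none of them leaves $z$. If an island has an unused outgoing arrow, its last arrow is unused. The endpoint of that arrow again has an unused outgoing arrow, and so it is not $z$. Iterating, we obtain a cycle forbidden by (b). Hence all arrows have been used, and $H$ occurs.

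On $H$, the next $r$ steps use at most $r$ further draws from $V^z$, and at most $r-1$ from any other urn. Therefore the indicator of $H$, and the record of $X$ on $H$, are functions of

- $\mathrm{Rec}_{t_i-1,r}(V^i)$, for the islands $i\ne z$ with $t_i\ge1$;
- $\mathrm{Rec}_{t_i,r}(V^i)$, for the remaining islands.

These records are independent and are taken at deterministic times, so their joint law is the same for both processes. It remains to sum over $z$ and $(t_i)$. ■

**Remark 1.** The two processes thus have the same law of $X_t$ for each $t$. They have the same law of the time and place of first entrance into any Borel set, and the same probability of visiting that set infinitely often. In particular, one is class-recurrent if and only if the other is.

## 4 Twins of the Ewens-Pitman rules.

We perturb $\mu_{\alpha,\theta}$ by a polynomial in the first $K\ge2$ frequencies. Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ in $K$ variables. Its dimension is $d^K/K!+O(d^{K-1})$. Let $\mathcal N_d$ be the subspace of those $g$ for which, under $\mu_{\alpha,\theta}$,

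$$\mathbb E\big[g(P_1,\dots,P_K)\mid\mathrm{Rec}_{t,r}(V)\big]=0\qquad\text{for every }t\ge0.\tag{4}$$

Although (4) is an infinite system of equations, most polynomials satisfy it when $K$ is large.

**Proposition 4** *Fix $\alpha,\theta,r,K$, and put $\kappa=2^K\binom{K+r}{K}/K!$. As $d\to\infty$,*

$$\dim\mathcal N_d\ge(1-\kappa)\dim\mathcal P_d-O(d^{K-1}).$$

**Proof.** We impose linear conditions on $g$ which imply (4), and count them. Put $n=t+r$.

*Censuses with fewer than $K$ species.* In this case at most $r$ of the first $n$ draws fall outside the first $K-1$ species. By (1), the probability of such a partition given $P$ is a function of $P_1,\dots,P_{K-1}$ multiplied by

$$\varphi=\prod_{j=K}^k\Big(\frac{P_j}{R_{K-1}}\Big)^{n_j-1}\frac{R_{j-1}}{R_{K-1}},$$

where an empty product equals 1. The factor $\varphi$ is a function of $W_K,W_{K+1},\dots$. It belongs to a finite list independent of $n$ and $d$, because $n_K+\dots+n_k\le r$.

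We require $\mathbb E[g\varphi\mid P_1,\dots,P_{K-1}]=0$ for each $\varphi$ in the list. Then $g$ has zero mean given any such partition, and (4) holds on these censuses. Since $P_K=R_{K-1}W_K$, each of these conditional expectations is a polynomial of degree at most $d$ in $K-1$ variables. We have therefore imposed $O(d^{K-1})$ conditions.

*Censuses with at least $K$ species.* For $a\in\mathbb N_0^K$ define a rational function of $M=(M_1,\dots,M_K)$ and $n$ by

$$u_a(M,n)=\frac{\prod_j(M_j-\alpha)_{a_j}}{(\theta+n)_{|a|}}.$$

For $g=\sum g_ax^a$ put $\hat g=\sum g_au_a$. By (2), $\mathbb E[g\mid V_1,\dots,V_n]=\hat g(M,n)$, where $M$ lists the counts at time $n$ of the first $K$ species to appear.

Condition on the record. Choose any $K$ species of the census and number them $1,\dots,K$. Let $m$ be their counts in the census and $e$ their counts in the window, so that $|e|\le r$. The probability that they are the first $K$ to appear, in the order $\pi$, is

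$$\prod_{i=1}^K\frac{m_{\pi(i)}}{t-m_{\pi(1)}-\dots-m_{\pi(i-1)}}=C\,w_\pi(m,t),\qquad w_\pi(m,t)=\prod_T\Big(t-\sum_{j\in T}m_j\Big).$$

Here $T$ runs over the proper subsets of $\{1,\dots,K\}$ which are not of the form $\{\pi(1),\dots,\pi(i)\}$ with $0\le i<K$, and $C$ does not depend on $\pi$. Summing over the choice of the $K$ species, we see that it is enough to require

$$\Phi_e(M,n):=\sum_{\pi\in\mathfrak S_K}w_\pi(M-e,n-r)\,\hat g(M_\pi,n)\equiv0\qquad(e\in\mathbb N_0^K,\ |e|\le r).\tag{5}$$

To count these conditions, note that $w_\pi$ has degree less than $2^K$, and that

$$M_j\,u_a=(\theta+n+|a|)\,u_{a+1_j}+(\alpha-a_j)\,u_a,$$

where $1_j$ is the $j$-th unit vector. Hence $\Phi_e$ lies in the span of the functions $n^su_a$ with $0\le s<2^K$ and $|a|\le d+2^K$.

Relabelling the species gives $\Phi_{e_\sigma}(M_\sigma,n)=\Phi_e(M,n)$ for $\sigma\in\mathfrak S_K$. So (5) is needed for only one $e$ in each orbit. Moreover $\Phi_e$ is invariant under the stabilizer $\Gamma_e$ of $e$. By averaging, it lies in the span of the sums $n^s\sum_{\sigma\in\Gamma_e}u_{a_\sigma}$. All but $O(d^{K-1})$ of the indices $a$ have distinct coordinates, so this span has dimension at most

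$$\frac{2^K}{|\Gamma_e|}\,\frac{d^K}{K!}+O(d^{K-1}).$$

There are $\binom{K+r}K$ vectors $e$, and the orbit of $e$ has $K!/|\Gamma_e|$ elements. The sum of $1/|\Gamma_e|$ over the orbits is thus $\binom{K+r}K/K!$. Altogether (5) imposes at most $\kappa\,d^K/K!+O(d^{K-1})$ independent conditions. ■

**Corollary 5** *If $\kappa<1$, and in particular if $K\ge4\sqrt r+9$, then $\mu_{\alpha,\theta}$ has a proper, non-exchangeable $r$-twin under which $(P_1,\dots,P_K)$ has a different law.*

**Proof.** For large $d$ there is a nonzero $g\in\mathcal N_d$. By (4), $\mathbb Eg=0$, and for small $\varepsilon>0$ the rule $(1+\varepsilon g)\mu_{\alpha,\theta}$ is a proper $r$-twin. It changes the law of $(P_1,\dots,P_K)$, which has a positive density on the open simplex. It is not exchangeable, because distinct exchangeable rules are not twins.

Finally, the inequality of the means gives $K!\binom{K+r}K\le(r+\frac{K+1}2)^K$, and we have $(K!)^2>(K^2/7.4)^K$. Hence

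$$\kappa<\Big(\frac{7.4\,(2r+K+1)}{K^2}\Big)^K,\tag{6}$$

and the right side is less than 1 when $K\ge4\sqrt r+9$. ■

**Remark 2.** These twins are found by solving a finite linear system. For $k\ge K$ their partition probabilities are those of $\mu_{\alpha,\theta}$ multiplied by $1+\varepsilon\hat g((n_1,\dots,n_K),n)$. So once $K$ species have appeared, their prediction rules are rational in the counts. For $r=1$ one can take $K=6$.

## 5 What a window of length $r$ determines.

The order $\sqrt r$ in Corollary 5 cannot be improved. The next result does not assume that either rule is exchangeable.

**Proposition 6** *Let $r\ge k(k-1)/2$. Let $\mu$ be a proper rule and $\mu'$ any rule. If $\mathrm{Rec}_{t,r}(V)$ has the same law under $\mu$ and $\mu'$ for all sufficiently large $t$, then so does $(P_1,\dots,P_k)$.*

The proof uses two lemmas. The operators in the first describe the action of vector fields on the line on a tensor product of modules of densities. The idea of comparing them with power sums comes from that theory (Feigin and Fuchs (1982); see also Feigin *et al.* (2022)). We give a direct argument.

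**Lemma 7** *Let $r\ge k(k-1)/2$. Consider the matrix $\big(f_\pi(M-e)\big)$, with columns $\pi\in\mathfrak S_k$ and rows $e\in\mathbb N_0^k$, $|e|\le r$. One of its minors of order $k!$ is a nonzero rational function of $M$.*

**Proof.** Fix a transcendental number $z>2$ and put $\mathbf z=(z,\dots,z)$. Since $f_\pi(-m)=(-1)^kf_\pi(m)$, it suffices to show that the matrix $(f_\pi(\mathbf z+e))$ has independent columns. Let

$$C_\pi=\{1>u_{\pi(1)}>\dots>u_{\pi(k)}>0\},\qquad w(u)=(u_1\cdots u_k)^{z-1}.$$

Iterated integration gives $f_\pi(\mathbf z+e)=\int_{C_\pi}u^ew\,du$.

Call a polynomial *null* if its integral against $w$ vanishes on every $C_\pi$. Let $Q$ be a polynomial and $1\le a\le k$. The vector field with components $wQ\,u_j^a(u_j-1)$ is tangent to all the hyperplanes $u_i=u_j$, $u_j=0$ and $u_j=1$. By the divergence theorem, the polynomial

$$L_aQ=w^{-1}\sum_j\partial_j\big(wQ\,u_j^a(u_j-1)\big)$$

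is null. If $Q$ is homogeneous of degree $n-a$, then

$$L_aQ=z\Big(\sum_ju_j^a\Big)Q+\sum_ju_j^a(a+u_j\partial_j)Q+(\text{terms of degree }n-1).\tag{7}$$

We use the classical fact that the quotient of the polynomial ring by the power sums $\sum_ju_j^a$, $1\le a\le k$, has Hilbert series $\prod_{a=1}^k(1+q+\dots+q^{a-1})$. Consequently, for $n>k(k-1)/2$, the map $(Q_a)_a\mapsto\sum_a(\sum_ju_j^a)Q_a$ sends tuples of homogeneous polynomials of degrees $n-a$ onto the homogeneous polynomials of degree $n$.

By (7), the degree $n$ part of $\sum_aL_aQ_a$ is given, in the monomial bases, by $z$ times the matrix of this map plus an integer matrix. Some maximal minor of the sum is thus a nonzero integer polynomial evaluated at $z$, and does not vanish. So every homogeneous polynomial of degree $n>k(k-1)/2$ equals a null polynomial plus one of lower degree. By induction, every polynomial equals a null polynomial plus one of degree at most $r$.

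Now suppose that $\sum_\pi c_\pi f_\pi(\mathbf z+e)=0$ for all $|e|\le r$. The function $w\sum_\pi c_\pi I_{C_\pi}$ is orthogonal to the polynomials of degree at most $r$, and to the null ones. Hence it is orthogonal to all polynomials, and every $c_\pi$ is zero. ■

**Lemma 8** *Let $\sigma$ be a finite signed measure on $(0,1]^k$ and $\Delta$ a nonzero polynomial. If $\int x^ad\sigma=0$ for all $a\in\mathbb N_0^k$ with $\Delta(a)\ne0$, then $\sigma=0$.*

**Proof.** For $k=1$, all moments of $x^{a_0}\sigma$ vanish for some $a_0$, so $\sigma=0$. For $k>1$ write $x=(x',x_k)$ and $a=(a',a_k)$. Let $\Delta'(a')$ be a nonzero coefficient of $\Delta$ as a polynomial in $a_k$. If $\Delta'(a')\ne0$, the case $k=1$ applies to the $x_k$-marginal of $x'^{a'}\sigma$, and shows that $\int x^ad\sigma=0$ for every $a_k$. For each $a_k$, the induction hypothesis now applies to the $x'$-marginal of $x_k^{a_k}\sigma$. So all moments of $\sigma$ vanish. ■

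**Proof of Proposition 6.** Suppose that the laws of the records agree for $t\ge t_0$. Let $D=p-p'$ be the difference of the functions (1) for the two rules. Fix disjoint Borel sets $B_1,\dots,B_k$ of positive $\nu$-measure. Take $m\in\mathbb N^k$ with $t=|m|\ge t_0$, and a word of length at most $r$ in the letters $1,\dots,k$, with letter counts $e$.

Let $E$ be the event that the census at time $t$ consists of exactly one species in each $B_j$, with multiplicity $m_j$, and that the next $|e|$ draws repeat these species according to the word. This event is determined by the record. By (1) and (3), with $M=m+e$,

$$\mathbb P(E)=t!\prod_j\frac{\nu(B_j)}{(m_j-1)!}\ \sum_{\pi}f_\pi(M-e)\,p(M_\pi).\tag{8}$$

Thus, whenever $\min_jM_j>r+t_0$,

$$\sum_\pi f_\pi(M-e)\,D(M_\pi)=0\qquad\text{for all }|e|\le r.$$

By Lemma 7 there is a nonzero polynomial $\Delta$ such that $D(M)=0$ whenever $\min_jM_j>r+t_0$ and $\Delta(M)\ne0$.

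Let $\sigma$ be the difference of the two laws of $(P_1,\dots,P_k)$, multiplied by $\prod_{j<k}(1-x_1-\dots-x_j)$. Then $D(a+\mathbf 1)=\int x^ad\sigma$, where $\mathbf 1=(1,\dots,1)$. Apply Lemma 8 to the restriction of $\sigma$ to $(0,1]^k$, with the polynomial

$$\Delta(a+\mathbf 1)\prod_{j=1}^k\prod_{i=0}^{r+t_0}(a_j-i).$$

Where this polynomial is nonzero, all $a_j$ are positive, so the faces $x_j=0$ do not contribute to the moment. Therefore $\sigma$ vanishes on $(0,1]^k$. The multiplier in $\sigma$ is positive at the points of the simplex with positive coordinates, so the two laws of $(P_1,\dots,P_k)$ agree on $(0,1]^k$.

The same holds with any $j\le k$ in place of $k$. Since $\mu$ is proper, $\mu$-a.s. either $P_1,\dots,P_k$ are all positive, or there is $j<k$ such that $P_1,\dots,P_j$ are positive with sum 1, in which case the later frequencies vanish. The two laws of $(P_1,\dots,P_k)$ thus agree on a set which has probability one for the first. Hence they are equal. ■

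Combining Corollary 5 and Proposition 6 gives the following.

**Corollary 9** *(i) Let $k(r)$ be the largest $k$ such that all $r$-twins of $\mu_{\alpha,\theta}$ give the same law to $(P_1,\dots,P_k)$. Then*

$$\lfloor\sqrt{2r}\rfloor\le k(r)<4\sqrt r+9.$$

*(ii) Let $(r_t)$ be nondecreasing. If $r_t\to\infty$, the laws of $\mathrm{Rec}_{t,r_t}(V)$, $t\ge0$, determine every proper rule among all rules. If $(r_t)$ is bounded, they determine no Ewens-Pitman rule.*

**Remark 3.** Formula (8) depends on the word only through $e$. The proof therefore uses only the joint laws of the censuses at the two times $t$ and $t+|e|$. So the two-time laws of the census determine a proper rule, although the one-time laws need not.

**Remark 4.** If $\nu^0(A_0)>0$, we may take the $B_j$ inside $A_0$. The events $E$ for $V^0$ are then determined by the record of $X$. In this case Proposition 6 also holds for the rule at $A_0$, with the records of the P-RUP as data.

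## 6 A singular twin of the Blackwell-MacQueen urn.

The twins of section 4 have a density with respect to the original rule, and their lack of exchangeability might disappear when only the islands are observed. For $\alpha=0$ both limitations can be removed.

**Proposition 10** *For every $\theta>0$ and $r\ge1$, the rule $\mu_\theta$ has a proper $r$-twin $\mu^*$ such that:*

*(i) for every Borel set $B$ with $0<\nu(B)<1$, the sequence $Z_n=I(V_n\in B)$ is not exchangeable under $\mu^*$;*

*(ii) the laws of $V$ under $\mu^*$ and $\mu_\theta$ are mutually singular.*

### 6.1 Two colours.

**Lemma 11** *There are $K$ and $g$ as in (4) such that the twin $(1+\varepsilon g)\mu_\theta$ has property (i), for every sufficiently small $\varepsilon>0$.*

**Proof.** By (6) we can choose $K=2L+1$ with $\kappa<2^{-L-1}$. Consider the polynomials in $\mathcal P_d$ which are odd in $x_K$ and change sign under each exchange $x_{2i-1}\leftrightarrow x_{2i}$, $i\le L$. They form a subspace of dimension $2^{-L-1}\dim\mathcal P_d+O(d^{K-1})$. By Proposition 4, for large $d$ it contains a nonzero $g\in\mathcal N_d$.

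All expectations below refer to $\mu_\theta$. Put $\beta=\nu(B)$, $\xi_j=I(Y_j\in B)$ and $\omega=\sum_jP_j\xi_j$, the limit frequency of ones in $Z$. Suppose that $Z$ is exchangeable under the twin. It is also exchangeable under $\mu_\theta$. Hence $\mathbb E[g\Psi]=0$ for every bounded function $\Psi$ of $Z$ that changes sign under some transposition of coordinates.

Take integers $a_i,b_i\ge0$ for $i\le L$, and set $\tau_1=1$, $\tau_{i+1}=\tau_i+2+a_i+b_i$. Let $J$ be the indicator that, for each $i\le L$, the terms of $Z$ strictly between positions $\tau_i+1$ and $\tau_{i+1}$ are $a_i$ ones followed by $b_i$ zeros. For a continuous $\phi$ put

$$\Psi=\phi(\omega)\,J\prod_{i=1}^{L+1}(Z_{\tau_i}-Z_{\tau_i+1}).$$

Let $E_i$ be the event that the draws $\tau_i$ and $\tau_i+1$ are both first appearances, and that fewer than $K$ species appear before $\tau_i$. Exchanging these two draws preserves the law of $V$ and every $E_j$, and it reverses the sign of $\Psi$. Outside $E_i$ it also preserves $(P_1,\dots,P_K)$. Splitting according to the first $E_i$ that fails, we get

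$$0=\mathbb E[g\Psi]=\mathbb E\big[g\Psi;\ E_1\cap\dots\cap E_{L+1}\big].$$

On this intersection the first $L$ pairs already supply $K-1$ species, so no other species appears before $\tau_{L+1}$. Conditioning on $(P,Y)$ gives

$$0=\mathbb E\Big[g\,\phi(\omega)\prod_{j=1}^KR_j\prod_{i=1}^{L+1}(\xi_{2i-1}-\xi_{2i})\prod_{i=1}^L\Big(\sum_{j\le2i}P_j\xi_j\Big)^{a_i}\Big(\sum_{j\le2i}P_j(1-\xi_j)\Big)^{b_i}\Big].$$

The factor $\prod_{j\le K}R_j$ turns the density of $(P_1,\dots,P_{K+1})$ into the symmetric function $\theta^{K+1}R_{K+1}^{\theta-1}$. Also $\omega=\sum_{j\le K+1}P_j\xi_j+R_{K+1}\omega'$, with an independent $\omega'\sim\mathrm{Beta}(\theta\beta,\theta(1-\beta))$.

The colourings that contribute have exactly one species of each pair in $B$, and they are equally likely. Rename the variables so that this species comes first in its pair. For the first $L$ pairs, the sign of $\xi_{2i-1}-\xi_{2i}$ cancels the sign change of $g$. Write $x=(x_1,\dots,x_{2L})$, $\ell=1-|x|$, $s_i=x_1+x_3+\dots+x_{2i-1}$ and $\bar s_i=x_2+x_4+\dots+x_{2i}$. Integrating over the simplex, we obtain

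$$0=\int\ell^{\,\theta+1}\prod_{i=1}^Ls_i^{a_i}\bar s_i^{\,b_i}\ \mathbb E\Big[\big(g(x,\ell U)-g(x,\ell U')\big)\,\phi(s_L+\ell\Omega)\Big]dx.\tag{9}$$

Here $(U,U',1-U-U')$ is Dirichlet$(1,1,\theta)$, independent of $\omega'$, and $\Omega=U+(1-U-U')\omega'$.

The vector $(U,\Omega-U,U',1-\Omega-U')$ is Dirichlet$(1,\theta\beta,1,\theta(1-\beta))$. Thus $U=\Omega G$ and $U'=(1-\Omega)G'$, where $\Omega,G,G'$ are independent beta variables. The products of the $s_i$ and $\bar s_i$ span all polynomials in $x$, and $\phi$ is arbitrary. So (9) implies

$$\mathbb E\,g(x,\ell vG)=\mathbb E\,g\big(x,\ell(1-v)G'\big)$$

for almost all $x$ in the simplex and $v\in(0,1)$. Both sides are polynomials in $(x,v)$, so they are identical.

Let $j$ be the degree of $g$ in its last variable, and $\gamma(x)\not\equiv0$ the leading coefficient. Since $j$ is odd, comparing the coefficients of $v^j$ gives $\gamma(x)\,\ell^j\,(\mathbb EG^j+\mathbb EG'^j)\equiv0$. This is a contradiction. ■

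### 6.2 Repeating the perturbation.

**Proof of Proposition 10.** Let $\mu^{(1)}$ be a twin given by Lemma 11. The law of $(Z_1,\dots,Z_n)$ under $\mu^{(1)}$ is polynomial in $\beta$. The set of $\beta\in(0,1)$ for which this vector is exchangeable is therefore finite or the whole interval. These sets decrease with $n$ and have empty intersection, so one of them is empty, say for $n=b\ge K$.

Write $W_j=P_j/R_{j-1}$, and let $\Lambda$ be the law of $(W_1,\dots,W_b)$ under $\mu^{(1)}$. For $1\le N\le\infty$ define $\mu^{(N)}$ as follows: the consecutive groups of $b$ fractions $W_j$ are independent, the first $N$ groups have law $\Lambda$, and all later fractions are iid Beta$(1,\theta)$. For $N=1$ this agrees with our notation.

Call a draw *late* if its species is not among the first $b$. The *outline* of $V$ is the sequence obtained by replacing all late draws with one symbol. By the description in section 2, given $P$, the law of the outline depends only on $W_1,\dots,W_b$. The late draws form an independent Pitman sequence with fractions $W_{b+1},W_{b+2},\dots$.

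Thus $\mu^{(N+1)}$ and $\mu^{(1)}$ have the same law of the outline, and their late draws are independent of it, with rules $\mu^{(N)}$ and $\mu_\theta$ respectively. Given the outline, $\mathrm{Rec}_{t,r}(V)$ is a function of the record with window $r$ of the late draws at a fixed time. By induction, every $\mu^{(N)}$ with $N<\infty$ is an $r$-twin of $\mu_\theta$.

Set $\mu^*=\mu^{(\infty)}$, which is proper. By (1), its first $Nb$ draws have the same law as under $\mu^{(N)}$. Hence it is an $r$-twin of $\mu_\theta$, and it has property (i) by the choice of $b$. The $W_j$ are a.s. functions of $V$. Their groups are iid under both $\mu^*$ and $\mu_\theta$, with different laws. The law of large numbers gives (ii). ■

### 6.3 Consequences for reinforced urn processes.

**Corollary 12** *Fix $\theta>0$, $r\ge1$, and any islands, starting point and diffuse base measures. Let $X^*$ use the rule $\mu^*$ at every island, and let $X$ use $\mu_\theta$.*

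*(i) For every $t$, $\mathrm{Rec}_{t,r}(X^*)$ and $\mathrm{Rec}_{t,r}(X)$ have the same law.*

*(ii) If $X$ is class-recurrent, then so is $X^*$, and their laws are mutually singular.*

*(iii) If in addition $0<\nu^0(A_j)<1$ for some $j$, then $(\iota(X^*_n))_{n\ge0}$ is not a mixture of Markov chains.*

**Proof.** Part (i) is Proposition 3. Remark 1 transfers class-recurrence to $X^*$. The whole of $V^0$ can then be read from the trajectory, so Proposition 10 (ii) gives singularity.

Suppose that the sequence of islands were a mixture of Markov chains. It returns to $0$ infinitely often, so the successors $\iota(V^0_n)$ would be iid given the kernel, and hence exchangeable. This contradicts Proposition 10 (i) with $B=A_j$. ■

**Remark 5.** Consider the scheme used by Spanò and Muliere to generate priors: $\nu^0(A_1)=1$ and $\nu^i(A_{i+1})=1-\nu^i(A_0)\in(0,1)$ for $i\ge1$. Assume class-recurrence. For $X$, the times $T_1,T_2,\dots$ between returns to $A_0$ are a sample from a beta-Stacy prior (Muliere *et al.* (2000)). The transition counts at time $t$ show whether $t$ is the time of the $n$-th return and, if so, determine the empirical distribution of $T_1,\dots,T_n$. For every $n$, this empirical distribution therefore has the same law for $X^*$ as for $X$. Yet the $T_n$ of $X^*$ are not exchangeable, because $I(T_n=2)=I(V^1_n\in A_0)$.

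## 7 Conclusions.

For a P-RUP, the laws of the position, the transition counts and the hitting times, as well as the recurrence type, depend on each urn only through its class of $1$-twins. The class of an Ewens-Pitman urn contains non-exchangeable rules, and no bounded window excludes them all. A growing window, or a second census, does.

We have found the order of $k(r)$ but not its exact value, and we do not know whether the condition $r\ge k(k-1)/2$ in Proposition 6 is necessary. That proposition assumes that one of the two rules is proper, so the case in which both have species of zero frequency remains open. Proposition 10 is proved only for $\alpha=0$. It would also be interesting to describe all the exchangeable rules that have a non-exchangeable twin.

## References

[1] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

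[2] J. E. Björnberg, C. Mailler, P. Mörters, and D. Ueltschi. Characterising random partitions by random colouring. *Electron. Commun. Probab.*, 25, 2020. arXiv:1907.05960.

[3] D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1:353–355, 1973.

[4] P. Diaconis and D. Freedman. de Finetti's theorem for Markov chains. *Ann. Probab.*, 8(1):115–130, 1980.

[5] B. L. Feigin and D. B. Fuchs. Homology of the Lie algebra of vector fields on the line. *Funct. Anal. Appl.*, 14:201–212, 1980; cited here through its use in [6].

[6] B. Feigin, A. Kanel-Belov, and A. Khoroshkin. On Noetherianity of tensor modules and homology of subalgebras of vector fields. arXiv:2211.08510, 2022.

[7] H. Föllmer, C.-T. Wu, and M. Yor. On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.*, 36:447–487, 2000.

[8] S. Fortini, L. Ladelli, G. Petris, and E. Regazzini. On mixtures of distributions of Markov chains. *Stochastic Process. Appl.*, 100:147–165, 2002.

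[9] A. Gnedin. Symmetries of random partitions. arXiv:2606.22533, 2026.

[10] P. Muliere, P. Secchi, and S. G. Walker. Urn schemes and reinforced random walks. *Stochastic Process. Appl.*, 88(1):59–78, 2000.

[11] Ş. Nacu. Increments of random partitions. *Combin. Probab. Comput.*, 15, 2006. arXiv:math/0310091.

[12] J. Pitman. Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields*, 102(2):145–158, 1995.

[13] J. Pitman. Some developments of the Blackwell-MacQueen urn scheme. In *Statistics, probability and game theory*, volume 30 of *IMS Lecture Notes Monogr. Ser.*, pages 245–267, 1996.

[14] J. Pitman and Y. Yakubovich. An ergodic theorem for partially exchangeable random partitions. *Electron. Commun. Probab.*, 22, 2017. arXiv:1707.00313.

[15] D. Spanò and P. Muliere. Reinforced urn processes based on Pitman sequences. Preprint.

[16] A. Zaman. Urn models for Markov exchangeability. *Ann. Probab.*, 12(1):223–229, 1984.

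*Note on [5].* This reference is quoted from memory, and its date (1982 in the text, 1980 above) has not been checked. It is cited only to credit an idea; no proof depends on it or on [6].
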